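# Adapting the interaction environment over arbitrary type spaces: the log log t exploration threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

An interface can be personalized by inferring a latent user type and offering the action set that suits it. Ramamoorthy, Mahmud, Rosman and Kohli showed that their Bayesian algorithm BEAT identifies the type when there are finitely many types and the exploration probabilities have a divergent sum. We remove the restriction to finitely many types and determine what this costs. For any set of types we construct an explicit prior, as close as desired to the designer's own, under which BEAT is consistent at every type whenever the expected number $H_t$ of explorations by time $t$ satisfies $H_t/\ln\ln t\to\infty$. The usual prior-mass argument needs $H_t/\ln t\to\infty$, and a uniform prior can fail with exploration probabilities $1/n$. Our guarantee is uniform over types and user behaviour, and for such a guarantee the condition is also necessary, whatever full-support prior is used. In the finite-time bound, the number of types is replaced by the smaller of its logarithm and a multiple of $\ln\ln t$. A lower bound shows that this dependence is optimal.

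## 1 Introduction

The best setting of an interface depends on who is using it. In the model of Ramamoorthy et al. [1], a hidden type determines the transition law of a Markov decision process (MDP), and a learner chooses the set of actions available to the user. Their algorithm BEAT usually offers the set with the largest posterior mean value, and in the $n$th block of steps it explores with probability $\epsilon_n$. Their main theorem states that, with finitely many types and $\sum_n\epsilon_n=\infty$, the posterior odds of the true type against each distinguishable type diverge. Their finite-time guarantee asks for a number of informative blocks proportional to the number of types.

Traits such as dexterity vary continuously, and then the true type typically has prior mass zero. This creates a real obstacle. The many observations made while exploiting can fit a false type as well as the true one, yet favour its neighbourhood by a factor polynomial in $t$, purely because of how prior mass is arranged. The few exploratory observations must overcome that factor.

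We show that a small change to the prior reduces the factor to a power of $\ln t$, for every type space at once, and that no prior does better in general. The results are as follows.

- **Identification.** BEAT is consistent at every type of an arbitrary type space, at an exponential rate in $H_t$, if $H_t/\ln\ln t\to\infty$ (Theorems 1 and 2).
- **Speed.** The number of types enters the required exploration only through $\min\{\ln|\mathsf{Sk}|,\ m\ln\ln t\}$, where $\mathsf{Sk}$ is the type set and $m$ is the number of state-action pairs (Theorem 3).
- **Optimality.** The growth condition is necessary and sufficient for uniform identification, and the minimum above cannot be improved (Theorems 4 and 5).

### 1.1 Related work

Regret in parametrized Markov models and latent bandits has been studied extensively [2, 3, 4], with algorithms that choose their own amount of exploration. For Thompson sampling over general parameter spaces, Gopalan and Mannor [5] assume enough prior mass near the truth. Borkar and Varaiya [6] study identification and control over compact parameter sets. Our question is how little forced exploration a posterior needs.

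Doob's theorem [7] gives consistency outside a prior null set. Arguments in the style of Schwartz [8] treat a specified parameter, and charge the logarithm of the inverse prior mass near it. Here that charge is of order $\ln|\mathsf{Sk}|$ for a uniform prior on a finite set, and $\ln t$ for a smooth prior. A similar logarithm appears in the Lai–Wei condition for adaptive regression [9], and in the Bernstein–von Mises theorem of Du, Nair and Janson [10] for adaptive linear Gaussian data. The latter paper removes it for bandits whose arm parameters vary freely. Our types may couple the transition laws of different actions in any way.

The closest result in rate is due to Pronzato [11]. On finite design spaces he proves consistency of least squares and Bernoulli maximum likelihood estimates under an iterated-logarithm condition. That result concerns point estimates, for which prior mass plays no part. We obtain this rate for an exact posterior and prove a converse over priors.

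Several ingredients have precedents. Weighting maximum likelihood fits and discretizing at the statistical precision are ideas from universal coding and prediction [12, 13, 14]. Mixing over scales goes back to Robbins [15]. Our concentration step combines a bound of Agrawal [16] with the reverse martingale method of Manole and Ramdas [17]. The lower bounds exploit sample sizes that grow at unrelated rates, in the spirit of the two-parameter martingale example of Dubins and Pitman [18]. The new step in the upper bound is to make the prior dominate a fixed multiple of its own image under a random refitting map.

## 2 A Model of User Interaction with Arbitrary Types

The state set $\mathcal S$ and action set $\mathcal A$ are finite, and $\mathsf{AS}$ is a partition of $\mathcal A$ into action sets. We write $j=(s,a)$ for a state-action pair and put
$$\sigma=|\mathcal S|,\qquad m=|\mathcal S||\mathcal A|,\qquad D=m\sigma .$$
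A type $\tau$ is identified with its transition kernel, whose rows are $T_j(\tau)=T(\cdot|j;\tau)$. The type set $\mathsf{Sk}$ is any nonempty Borel set of kernels, and $\tau^*\in\mathsf{Sk}$ is the true type.

Rewards lie in $[0,R_{\max}]$, the discount rate is $\gamma<1$, and $V_{\max}=R_{\max}/(1-\gamma)$. The value $V^\alpha_\tau$ is the optimal value at the starting state among policies restricted to $\alpha$. It is continuous in $\tau$.

At time $t$ the learner offers $\alpha_t$, the user picks $a_t\in\alpha_t$, and $s_{t+1}$ is drawn from $T(\cdot|s_t,a_t;\tau^*)$. A *user* is any rule for picking $a_t$. It may be randomized and may depend on the history and on $\tau^*$. This includes the deterministic optimal users of [1].

We write $\mathrm{KL}$ for relative entropy and $h^2(P,P')=\sum_s(\sqrt{P(s)}-\sqrt{P'(s)})^2$, so that $h^2\le\mathrm{KL}$. The letter $C$ denotes absolute constants.

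## 3 Determining the Type

We first recall BEAT, then construct the prior, and then state the convergence results. All proofs are in Appendix A.

### 3.1 Bayes Optimal Action Set

Given a prior $W$, the posterior and the Bayes optimal action set are
$$W_t(d\tau)\propto W(d\tau)\prod_{i<t}T(s_{i+1}|s_i,a_i;\tau),\qquad 
\alpha_{BO}(t)\in\arg\max_\alpha\int V^\alpha_\tau\,W_t(d\tau).$$
Ties are broken by any rule. Time is divided into blocks of $k$ steps. Block $n\ge1$ is *exploratory* with probability $\epsilon_n$, independently of the past, and BEAT then offers a uniformly random action set. Otherwise it offers the set that is Bayes optimal at the start of the block. As in [1], we assume throughout that $\epsilon_n\to0$ and $\sum_n\epsilon_n=\infty$. Put
$$H_t=\sum_{n\le t/k}\epsilon_n .$$

Fix $\tau^*$ and a user. For each possible past, consider the vector of expected visits to the $m$ pairs during the next block, given that it is exploratory. Let $\mathcal V\subset[0,k]^m$ be the closure of the set of these vectors. The *information rate* against a kernel $\tau$ is
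$$I(\tau)=\inf_{\nu\in\mathcal V}\sum_j\nu_j\,\mathrm{KL}\big(T_j(\tau^*)\,\|\,T_j(\tau)\big),\qquad 0\cdot\infty=0 .$$

Let $\beta,\eta\in(0,1]$. A set $J$ of pairs is *$\beta$-visible* if, after every past, an exploratory block visits $J$ with probability at least $\beta$. A type $\tau$ is *$(\beta,\eta)$-separated* if $h^2(T_j(\tau),T_j(\tau^*))\ge\eta$ for all $j$ in some $\beta$-visible set. Let $F_{\beta,\eta}$ be the set of such types. Appendix A.1 relates these notions to the hypothesis of [1].

### 3.2 The Refitted Prior

Let $K$ be any prior on $\mathsf{Sk}$, for instance the population distribution, and let $\rho\in(0,1/2]$. For each $y\in\mathbb Z^D$ fix a type $\tau_y\in\mathsf{Sk}$ that nearly maximizes the likelihood of the fictitious transition counts $y^2_{j,s}$:
$$\prod_{j,s}T(s|j;\tau_y)^{y_{j,s}^2}\ \ge\ e^{-1}\sup_{\tau\in\mathsf{Sk}}\prod_{j,s}T(s|j;\tau)^{y_{j,s}^2}.\tag{1}$$

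**Algorithm 1** Refit$(\tau)$

1. For each pair $j$, independently draw a scale $r_j\in\{0,1,\dots\}$ with $\Pr(r_j=r)=\frac1{(r+1)(r+2)}$.
2. For each $(j,s)$, independently draw $z_{j,s}\in\mathbb Z$ with $\Pr(z_{j,s}=z)\propto\frac1{1+z^2}$.
3. Set $y_{j,s}=\big\lceil2^{r_j}\sqrt{T(s|j;\tau)}\big\rceil+z_{j,s}$ and return $\tau_y$.

Let $\Phi$ be the Markov kernel of this procedure. The *refitted prior* is
$$W=(1-\rho)\sum_{i\ge0}\rho^iK\Phi^i,\qquad\text{so that}\qquad W=(1-\rho)K+\rho\,W\Phi .\tag{2}$$
It does not depend on the rewards, the schedule, the block length or the user. It also nearly preserves the safe initialization of [1]: by (2), the $K$-mean value of $\alpha_{BO}(0)$ is within $\rho V_{\max}/(1-\rho)$ of the best possible.

### 3.3 Convergence of the Algorithm

Throughout this subsection BEAT uses the prior (2), and the true type and the user are arbitrary.

**Theorem 1.** *Suppose that $H_t/\ln\ln t\to\infty$, or that $W(\{\tau^*\})>0$. Then almost surely, for every closed set $F$ of kernels,*
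$$\limsup_{t\to\infty}\frac{\ln W_t(F)}{H_t}\le-\inf_{\tau\in F}I(\tau).\tag{3}$$
*Under the second alternative this holds for any prior.*

The second alternative contains Theorem 1 of [1] (see Appendix A.1). The first covers every type of every type space, and allows $\epsilon_n=1/n$ as well as much sparser schedules. The exponent cannot be increased in general. For example, take $k=1$ and two types whose kernels do not depend on the current state and differ only at a singleton action set that is never Bayes optimal. The strong law then gives equality.

The same argument yields a finite-time bound. Define
$$\Gamma_t=\min\Big\{\ln\frac1{W(\{\tau^*\})},\ m\ln\ln(t+16)\Big\}.$$
If $\mathsf{Sk}$ is finite and $K$ is uniform, the first entry is at most $\ln(2|\mathsf{Sk}|)$.

**Corollary 1.** *For $\beta,\eta\in(0,1]$ and $\delta\in(0,1)$, with probability at least $1-\delta$, for all $t\ge1$,*
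$$\ln W_t(F_{\beta,\eta})\le-\frac{\beta\eta H_t}8+C\Big(\Gamma_t+D\ln\frac{e\sigma}\eta+\ln\frac1{\rho\delta}\Big).$$

We turn to the choice of action set. Fix a set $\alpha^*$ that is optimal for $\tau^*$, and let $\Delta>0$ be its advantage over the best suboptimal set. (If no set is suboptimal there is nothing to prove.) Call $\tau\in\mathsf{Sk}$ *misleading* if $V_\tau^{\alpha^*}-V_\tau^\alpha\le\Delta/2$ for some $\alpha$ that is suboptimal for $\tau^*$.

**Theorem 2.** *Suppose that all misleading types lie in $F_{\beta,\eta}$ for some $\beta,\eta>0$. Under either condition of Theorem 1, almost surely $\alpha_{BO}(t)$ is optimal for all large $t$. Consequently $\Pr(\alpha_t\text{ is optimal})\to1$.*

Only misleading types need to be separated, so the type set may accumulate at $\tau^*$. The next theorem says when the correct choice is made.

**Theorem 3.** *If all misleading types lie in $F_{\beta,\eta}$, then with probability at least $1-\delta$ the set $\alpha_{BO}(t)$ is optimal at every $t$ for which*
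$$H_t\ \ge\ \frac C{\beta\eta}\Big(\Gamma_t+D\ln\frac{e\sigma}\eta+\ln\frac{V_{\max}}{\rho\delta\Delta}\Big).\tag{4}$$

## 4 Lower Bounds

### 4.1 An Ordinary Prior Can Fail

Take $k=1$, $\epsilon_n=1/n$, states $\{0,1\}$, reward equal to the state, and $\gamma=1/2$. There are two action sets $\alpha_i=\{a_i\}$. For a skill parameter $\tau\in[-1,2]$, action $a_i$ leads to state $1$ with probability
$$x_1(\tau)=\frac12+\frac{\tau^2(1-\tau)}{16},\qquad x_2(\tau)=\frac12+\frac{2\tau-1}{200}.$$
Action $a_2$ distinguishes any two types, so the hypothesis of [1] holds for every pair.

**Proposition 1.** *With the uniform prior and $\tau^*=1$, there is positive probability that $\alpha_{BO}(t)$ is suboptimal for all large $t$.*

By Theorem 2, refitting this prior with any $\rho\in(0,1/2]$ removes the failure.

### 4.2 No Prior Beats the Threshold

**Theorem 4.** *For a schedule $(\epsilon_n)$ the following are equivalent.*

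1. *$H_t/\ln\ln t\to\infty$.*
2. *Every model has a full-support prior such that, for all $\beta,\eta\in(0,1]$,*
$$\lim_{t\to\infty}\ \sup_{\tau^*,\ \mathrm{user}}\Pr\big(W_t(F_{\beta,\eta})>1/4\big)=0 .$$

*If (1) fails, then (2) fails for one model with two states and a compact type set, even when users are restricted to stationary randomized optimal policies.*

The last result concerns finite type sets and the choice of action set.

**Theorem 5.** *There is an absolute $c>0$ with the following property. Let $d,q\ge2$ and $M\ge21$ be integers, let $\beta=1/q$ and $\eta\in(0,1/4]$, and let $n\ge n_0(d,q,\eta)$. There is a model with $k=1$, four states, $d+q$ actions and at most $M$ types, in which misleading types are always $(\beta,\eta)$-separated, such that the following holds. If*
$$H_n\le\frac c{\beta\eta}\min\{\ln M,\ d\ln\ln n\},$$
*then for every full-support prior there are a type and a stationary randomized optimal user for which, with probability at least $1/2$, $\alpha_{BO}(t)$ is suboptimal at some $t\in[\sqrt n,n]$.*

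For $q\le d$ this model has $m\le8d$. Thus, for schedules with $H_n=O(H_{\sqrt n})$, the term $\Gamma_t/(\beta\eta)$ in (4) is optimal up to a constant factor.

## 5 Conclusions

BEAT needs neither a finite type set nor a smooth parametrization. After an explicit, arbitrarily small change to its prior, it identifies every type once exploration outgrows $\ln\ln t$. This is the exact threshold for a guarantee that is uniform over types and users.

The lower bounds concern BEAT's posterior, and they use users who randomize among equally good actions. They do not apply to other estimators, or to a prior tailored to one known user policy. We also leave open whether a single prior can give non-uniform consistency for all types and users below the threshold, and whether the refitted posterior can be computed efficiently.

## A Proofs

Let $N_j$ be the number of transitions observed from pair $j$ by time $t$, and let $\hat T_j$ be their empirical distribution. For a set $J$ of pairs put
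$$\ell_j(\tau)=N_j\,\mathrm{KL}(\hat T_j\|T_j(\tau)),\qquad \ell_J=\sum_{j\in J}\ell_j,\qquad Z_J=\int e^{-\ell_{J^c}(\tau)}\,W(d\tau).$$
If $N_j=0$, set $\hat T_j=0$ and $\ell_j=0$. Write $\ell$ for the sum over all pairs. The likelihood is proportional to $e^{-\ell}$, so
$$W_t(F)\le\frac{Z_J}{Z_\emptyset}\exp\Big(-\inf_{\tau\in F}\ell_J(\tau)\Big).\tag{5}$$

The task is to bound $Z_J/Z_\emptyset$ with very little dependence on the counts outside $J$. Claim 1 does this for every data sequence. Claims 2 and 3 control the random terms, and Claim 4 counts exploratory visits.

**Claim 1.** *For the prior (2), every history of length $t\ge1$, every $J$ and every $\theta\in\mathsf{Sk}$ with $\ell(\theta)<\infty$,*
$$Z_J\le Z_\emptyset\cdot\rho^{-1}(5+\log_2t)^{2m}\,e^{10D+64\ell(\theta)}\prod_{j\in J}(N_j+1)^\sigma .$$

Taking $J$ to be all pairs shows in particular that the posterior is almost surely well defined.

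*Proof.* If $N_j\ge1$, choose $r_j$ with $16N_j\le4^{r_j}<64N_j$. Otherwise put $r_j=0$. Let
$$y_{j,s}=\Big\lceil2^{r_j}\sqrt{\hat T_j(s)}\Big\rceil .$$
We show that $\tau_y$ has large prior mass and fits the data well.

*Prior mass.* Refit$(\tau)$ draws these scales with probability at least $(5+\log_2t)^{-2m}$. It then produces $y$ if
$$z_{j,s}=y_{j,s}-\big\lceil2^{r_j}\sqrt{T(s|j;\tau)}\big\rceil .$$
Write $u_{j,s}=\sqrt{\hat T_j(s)}-\sqrt{T(s|j;\tau)}$. Then $|z_{j,s}|\le2^{r_j}|u_{j,s}|+1$, and $|z_{j,s}|\le1$ if $N_j=0$. Hence
$$1+z_{j,s}^2\le128\,(1+N_ju_{j,s}^2).$$
The product $\prod_s(1+N_ju^2_{j,s})$ is at most $(N_j+1)^\sigma$. It is also at most $e^{\ell_j(\tau)}$, because $h^2\le\mathrm{KL}$. Use the first bound for $j\in J$ and the second for $j\notin J$. Since $\sum_{z\in\mathbb Z}(1+z^2)^{-1}<4$,
$$\Phi(\tau,\{\tau_y\})\ge(5+\log_2t)^{-2m}\,512^{-D}\,e^{-\ell_{J^c}(\tau)}\prod_{j\in J}(N_j+1)^{-\sigma}.$$
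Integrating and using $W\ge\rho W\Phi$ gives
$$W(\{\tau_y\})\ge\rho\,(5+\log_2t)^{-2m}\,512^{-D}\,Z_J\prod_{j\in J}(N_j+1)^{-\sigma}.\tag{6}$$

*Fit.* Let $f(x,w)=x\ln(x/w)-x+w$, with $f(0,w)=w$ and $f(x,0)=\infty$ for $x>0$. If $x=x'=0$ or $x/x'\in[1/2,2]$, then
$$f(x,w)\le4f(x',w)+8(\sqrt x-\sqrt{x'})^2.\tag{7}$$
To check this we may assume $x,x',w>0$. With $v=\ln(x'/w)$,
$$f(x,w)=f(x,x')+f(x',w)+(x-x')v,$$
$$f(x',w)=x'(e^{-v}-1+v)\ge\tfrac13x'\min\{v^2,|v|\}.$$
If $|v|\ge1$, then $|(x-x')v|\le x'|v|$. If $|v|\le1$, then $|(x-x')v|\le x'v^2+(x-x')^2/(4x')$. In both cases
$$|(x-x')v|\le3f(x',w)+\frac{(x-x')^2}{4x'} .$$
Finally $f(x,x')\le(x-x')^2/x'\le6(\sqrt x-\sqrt{x'})^2$, which proves (7).

For $N_j\ge1$ put $\psi_j(\tau)=\sum_sf\big(y_{j,s}^2,\,4^{r_j}T(s|j;\tau)\big)$. The number $2^{r_j}\sqrt{\hat T_j(s)}$ is either $0$ or at least $4$, and $y_{j,s}$ is its ceiling. So (7) applies to their squares in either order. As $f$ is homogeneous of degree one, we obtain
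$$16\,\ell_j\le4\psi_j+8\sigma,\qquad \psi_j\le256\,\ell_j+8\sigma .$$
Up to a constant independent of $\tau$, the sum $\sum_j\psi_j(\tau)$ equals $-\sum_{j,s}y_{j,s}^2\ln T(s|j;\tau)$. By (1), $\sum_j\psi_j(\tau_y)\le\sum_j\psi_j(\theta)+1$. Therefore
$$\ell(\tau_y)\le64\,\ell(\theta)+3D .$$
Combine this with (6) and $Z_\emptyset\ge W(\{\tau_y\})e^{-\ell(\tau_y)}$. □

**Claim 2.** *With probability at least $1-\delta$, for all $t$ and $J$,*
$$\ell_J(\tau^*)\le8D+4\ln\frac1\delta+8\sum_{j\in J}\ln\big(2+\log_2(N_j+1)\big).$$

*Proof.* Realize the process by giving each pair $j$ an independent i.i.d. sequence with law $T_j(\tau^*)$, whose next entry is read at each visit. Fix $j$. Let $\chi_N$ be the relative entropy of the empirical law of the first $N$ entries with respect to $T_j(\tau^*)$.

Agrawal [16] proves that, for any distribution on $\sigma$ symbols and $0\le\lambda<1$,
$$\mathbb E\,e^{\lambda N\chi_N}\le(1-\lambda)^{-(\sigma-1)}.$$
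Empirical laws form a reverse martingale. By convexity, $(e^{2^i\chi_N/4})_{N\ge2^i}$ is a reverse submartingale. Doob's $L^2$ inequality gives
$$\mathbb E\max_{2^i\le N<2^{i+1}}e^{N\chi_N/4}\le\mathbb E\sup_{N\ge2^i}e^{2^i\chi_N/2}\le4\,\mathbb E\,e^{2^i\chi_{2^i}/2}\le2^{\sigma+1}.$$
Summing over $i\ge0$ with weights $(i+2)^{-2}$ shows that
$$\xi_j=\max\Big\{1,\ \sup_{N\ge1}\frac{e^{N\chi_N/4}}{(2+\log_2N)^2}\Big\}$$
has mean at most $1+2^{\sigma+1}\le e^{2\sigma}$. The $\xi_j$ are independent, so $\prod_j\xi_j\le e^{2D}/\delta$ with probability at least $1-\delta$. Every subproduct obeys the same bound, since $\xi_j\ge1$. □

**Claim 3.** *Put $B_t=C(\Gamma_t+D+\ln\frac1{\rho\delta})$. With probability at least $1-\delta$, for all $t\ge1$, all $J$ and all Borel $F$,*
$$\ln W_t(F)\le B_t+\sigma\sum_{j\in J}\ln(N_j+1)-\inf_{\tau\in F}\ell_J(\tau),\tag{8}$$
$$\ell_J(\tau^*)\le B_t+\sum_{j\in J}\ln(N_j+1).\tag{9}$$
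*For an arbitrary prior, the same holds with $\ln(1/W(\{\tau^*\}))$ in place of $\Gamma_t$ and with $\rho$ omitted.*

*Proof.* Apply Claim 2 with $\delta/2$. It gives (9), even without the term $\Gamma_t$, because $8\ln(2+\log_2x)\le\ln x+C$ for $x\ge1$. It also gives
$$\ell(\tau^*)\le C\big(D+\ln(1/\delta)+m\ln\ln(t+16)\big).$$
Claim 1 and (5) now yield (8) with the second entry of $\Gamma_t$.

For any prior, $Z_Je^{\ell_{J^c}(\tau^*)}$ is a mixture of likelihood ratios for the transitions from pairs outside $J$. It is thus a nonnegative supermartingale starting at $1$. By Ville's inequality and a union bound, with probability at least $1-\delta/2$ it stays below $2^{m+1}/\delta$ for all $t$ and $J$. Since $Z_\emptyset\ge W(\{\tau^*\})e^{-\ell(\tau^*)}$,
$$\frac{Z_J}{Z_\emptyset}\le\frac{2^{m+1}e^{\ell_J(\tau^*)}}{\delta\,W(\{\tau^*\})}.$$
Together with (5) and (9), this yields (8) with the first entry. □

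**Claim 4.** *Let $X_n\in[0,\bar x]$ be determined by the end of block $n$, with conditional mean at least $\mu\epsilon_n$ given the earlier blocks. Then almost surely*
$$\liminf_{t\to\infty} H_t^{-1}\sum_{n\le t/k}X_n\ge\mu .$$
*If $\bar x=1$, then with probability at least $1-\delta$ we have $\sum_{n\le t/k}X_n\ge\mu H_t/2-\ln(1/\delta)$ for all $t$.*

*Proof.* For $\lambda>0$ put $\lambda'=(1-e^{-\lambda\bar x})/\bar x$. Convexity gives $e^{-\lambda X_n}\le1-\lambda'X_n$. Hence $\exp\sum_{i\le n}(\lambda'\mu\epsilon_i-\lambda X_i)$ is a nonnegative supermartingale. It is almost surely bounded, and $\lambda'/\lambda\to1$ as $\lambda\to0$, which gives the first statement. Ville's inequality with $\lambda=1$ gives the second. □

**Proof of Theorem 1.** The following hold together almost surely.

- Inequality (8) holds for some $\delta>0$. Under either hypothesis, $B_t=o(H_t)$.
- $\hat T_j\to T_j(\tau^*)$ for each pair visited infinitely often.
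- For each rational vector $w\ge0$, $\liminf_t H_t^{-1}\sum_jw_jN_j\ge\min_{\nu\in\mathcal V}\nu\cdot w$.

The last statement is Claim 4, with $X_n$ the total $w$-weight of the visits in block $n$ if that block is exploratory, and zero otherwise.

Fix such an outcome and a nonempty closed $F$. We may assume $\inf_FI>0$. Take $0<a<\inf_FI$ and $\tau\in F$. Approximate the vector $(\mathrm{KL}(T_j(\tau^*)\|T_j(\tau)))_j$ from below by increasing rational vectors $w\ge0$, strictly in its nonzero coordinates. The compact sets $\{\nu\in\mathcal V:\nu\cdot w\le a\}$ decrease to the empty set. So some such $w$ has $\min_{\mathcal V}\nu\cdot w>a$.

Let $J$ consist of the pairs with $w_j>0$ that are visited infinitely often. Relative entropy is jointly lower semicontinuous. Hence there are a neighbourhood $O$ of $\tau$ and numbers $w_j'>w_j$ such that $\ell_j\ge w_j'N_j$ on $O$, for $j\in J$ and large $t$. The excess $(w'_j-w_j)N_j$ eventually absorbs $\sigma\ln(N_j+1)$. By (8), for large $t$,
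$$\ln W_t(O)\le B_t-\sum_{j\in J}w_jN_j=o(H_t)-\sum_jw_jN_j\le-aH_t .$$
Cover $F$ by finitely many such neighbourhoods and let $a$ increase to $\inf_FI$. □

**Proof of Corollary 1.** Write $N_J=\sum_{j\in J}N_j$. Apply Claim 4 to the indicator that a block is exploratory and visits $J$. With probability at least $1-\delta/2$, every $\beta$-visible $J$ satisfies
$$N_J\ge\beta H_t/2-\ln(2^{m+1}/\delta)\quad\text{for all }t.$$
Apply Claim 3 with $\delta/2$ as well.

Let $F_J$ be the set of types with $h^2(T_j(\tau),T_j(\tau^*))\ge\eta$ for all $j\in J$. The triangle inequality for $h$ gives $\ell_J(\tau)\ge\eta N_J/2-\ell_J(\tau^*)$ on $F_J$. By (8) and (9),
$$\ln W_t(F_J)\le2B_t+2\sigma\sum_{j\in J}\ln(N_j+1)-\frac{\eta N_J}2\le2B_t+CD\ln\frac{e\sigma}\eta-\frac{\eta N_J}4 .$$
The last step uses $2\sigma\ln x\le\eta x/4+2\sigma\ln(8\sigma/\eta)$. Sum over the at most $2^m$ visible sets. □

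**Proof of Theorems 2 and 3.** Let $p$ be the posterior mass of the misleading types. The posterior mean advantage of $\alpha^*$ over any suboptimal set is at least $(1-p)\Delta/2-pV_{\max}$. This is positive when $p<\Delta/(3V_{\max})$. Corollary 1 guarantees that inequality under (4), which proves Theorem 3.

Under either condition of Theorem 1, (4) holds for all large $t$, for each fixed $\delta$. Letting $\delta\to0$ proves the first statement of Theorem 2. The second follows because $\epsilon_n\to0$. □

**Proof of Proposition 1.** Here $\alpha_2$ is optimal. Let $N_1,N_2$ count the plays of the two actions, let $\hat x$ be the success frequency of $a_1$, and put $\ell_1(\tau)=N_1\mathrm{KL}(\hat x\|x_1(\tau))$. By the law of the iterated logarithm, almost surely $N_1(\hat x-\frac12)^2\le\ln\ln N_1$ for all large $N_1$. Since $x_1\in[\frac14,\frac58]$,
$$2N_1(\hat x-x_1)^2\le\ell_1\le\tfrac{16}3N_1(\hat x-x_1)^2 .$$
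For $|\tau|\le N_1^{-1/4}$ this gives $\ell_1=O(\ln\ln N_1)$. For $|\tau|\ge1/4$ it gives $\ell_1\ge N_1(1-\tau)^2/256^2-2\ln\ln N_1$. Thus
$$\int_{|\tau|<1/4}e^{-\ell_1}d\tau\ge N_1^{-1/4-o(1)},\qquad\int_{|\tau|\ge1/4}e^{-\ell_1}d\tau\le N_1^{-1/2+o(1)}.$$

One play of $a_2$ changes the likelihood ratio of any two types by a factor of at most $515/485<e^{1/16}$. If $N_2\le2\ln N_1$, the posterior mass of $\{|\tau|\ge1/4\}$ is therefore at most $N_1^{-1/8+o(1)}$. On $\{|\tau|<1/4\}$ we have $x_1-x_2\ge1/400$.

It follows that for large $n_0$ each of these three independent events has positive probability.

- The outcome sequence of $a_1$ forces $\alpha_{BO}=\alpha_1$ whenever $N_1\ge n_0$ and $N_2\le2\ln N_1$.
- The first $n_0$ steps are exploratory and select $\alpha_1$.
- For every $t>n_0$, at most $\ln t$ of the steps $n_0+1,\dots,t$ are exploratory selections of $\alpha_2$.

The third uses the strong law, by which that count is almost surely asymptotic to $\frac12\ln t$. On the intersection, induction gives $N_2\le\ln t\le2\ln N_1$ and $\alpha_{BO}(t)=\alpha_1$ for all $t\ge n_0$. □

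**Probes.** The proofs of Theorems 4 and 5 share a construction. Given $d\ge2$ and $\bar n$, put $Q=\lceil\ln\bar n\rceil$, $\kappa=\lfloor\sqrt{\ln\bar n}\rfloor$ and
$$\mathcal X(\bar n)=\Big\{x\in\mathbb Z^d:\ 1\le x_1,\dots,x_{d-1}\le\kappa,\ \ \sum_ix_i=d\kappa\Big\}.$$
This set has $\kappa^{d-1}$ elements, and all their coordinates lie in $[1,d\kappa]$. For $\bar n$ large in terms of $d$,
$$Q\ge3200d^2,\qquad Q^{d\kappa}\le\sqrt{\bar n},\qquad \frac d5\ln\ln\bar n\le\ln|\mathcal X(\bar n)|\le\frac Q{80d}.\tag{10}$$

The action set $\alpha_1$ will contain a *filler* $a_0$ and *probes* $a_1,\dots,a_d$. For a type labelled $x$, probe $a_i$ emits a signal with probability $Q^{-x_i}$. For a *silent* type the probes never emit one. Given $n\ge\bar n$, the user $U(x,n)$ responds to $\alpha_1$ by choosing $a_i$ with probability $Q^{x_i}/(20dn)$ for $1\le i\le d$, and the filler otherwise.

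**Claim 5.** *Under type $x$ and user $U(x,n)$, there is an event of probability at least $9/10$ on which the following hold. No probe emits a signal in the first $n$ steps. If $\alpha_1$ is offered at least $n/2$ times in these steps, then the likelihood of the probe outcomes under any label $y\ne x$, relative to a silent type, is at most $1/|\mathcal X(\bar n)|$.*

*Proof.* The expected number of probe signals is at most $1/20$. Among the user's first $\lceil n/2\rceil$ responses to $\alpha_1$, the count of $a_i$ is binomial with mean at least $Q^{x_i}/(40d)$. By Chebyshev's inequality, all these counts are at least $Q^{x_i}/(80d)$ except with probability $160d^2/Q\le1/20$.

If $y\ne x$, then $y_i\le x_i-1$ for some $i$, because the coordinate sums agree. The relative likelihood of $y$ is then at most
$$(1-Q^{-y_i})^{Q^{x_i}/(80d)}\le e^{-Q/(80d)}.$$
Apply (10). □

**Proof of Theorem 4.** If (1) holds, take $K$ with full support. Corollary 1 gives (2), since $\Gamma_t\le m\ln\ln(t+16)$ for all types and users.

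Suppose (1) fails. Condition (1) does not depend on $k$, so take $k=1$. There is $A\ge1$ with $H_n\le A\ln\ln n$ for infinitely many $n$. Put $d=\lceil60A\rceil$ and $\omega_g=16(g+3)^4$. Since $H_n/n\to0$, we can choose integers $n_g\ge3^g$, for $g\ge1$, that satisfy (10) and
$$H_{n_g}\le A\ln\ln n_g,\qquad 11H_n+40\le n/\omega_g\quad\text{for all }n\ge n_g.\tag{11}$$

*The model.* The states are $0$ and $1$, and a signal is a transition to $1$. Transitions do not depend on the current state. The set $\alpha_1$ contains two banks, numbered $0$ and $1$, each with a filler and $d$ probes. The other action set is $\alpha_2=\{b\}$. Actions in $\alpha_1$ have reward $1$ and $b$ has reward $0$. So $\alpha_{BO}=\alpha_1$ always, and every user is optimal.

The types form groups $G_1,G_2,\dots$, where $G_1$ is a single type and $G_{g+1}$ is labelled by $\mathcal X(n_g)$. For each $g\ge1$, in bank $g\bmod2$:

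- the types in $G_g$ are silent, and those in $G_{g+1}$ follow their labels;
- the filler has signal probability $(g+2)^{-2}$ for both groups.

In bank $0$, let $G_1$ be silent with filler probability $1/4$. Action $b$ has signal probability $3/4$ on odd groups and $1/4$ on even groups. Let $\mathsf{Sk}$ be the closure of the union of the groups. The added limit types have filler probability $0$ in both banks, and every member of a group is isolated. If $\tau^*\in G_{g+1}$, then $G_g\subset F_{1/2,1/4}$ because of action $b$.

Suppose a full-support prior $W$ satisfies (2). Then $z_g=-\ln W(G_g)$ is finite and nonnegative. We derive a recursion that contradicts this.

*One step of the recursion.* Fix a large $g$ and put $n=\max\{n_g,\lceil\omega_gz_g\rceil\}$. Let the true type be a member $x$ of $G_{g+1}$ with least prior mass, and let the user be $U(x,n)$ in bank $g\bmod2$. The actions at different steps are independent of each other and of the outcomes. With probability at least $3/4$, the event of Claim 5 occurs together with the following three events, each of which has probability at least $19/20$.

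- Action $b$ is played at most $10H_n$ times. (The mean is $H_n/2$.)
- The filler is played $N\ge n/4$ times. (Each step plays it with probability at least $19/40$.)
- The filler's empirical signal frequency $\hat p$ satisfies $N\,\mathrm{KL}(\hat p\|(g+2)^{-2})\le20$. (The mean is at most $1$, by the chi-square bound on $\mathrm{KL}$.)

Work on this event. By (11), $\alpha_1$ is offered at least $n/2$ times. All types in $G_g$ have the same likelihood, and we measure likelihoods relative to it. The plays of $b$ contribute a factor of at most $3^{10H_n}\le e^{11H_n}$, and the probes a factor of at most $1$.

A type outside $G_g\cup G_{g+1}$ has a filler law at squared Hellinger distance at least $(g+3)^{-4}$ from the true one. By the triangle inequality for $h$, its filler likelihood ratio is at most
$$\exp\big(40-N(g+3)^{-4}/2\big)\le\exp(40-2n/\omega_g).$$
By (11), these types have total unnormalized posterior mass at most $e^{-n/\omega_g}\le W(G_g)$. By Claim 5 and the choice of $x$, the unnormalized mass of $G_{g+1}$ is at most $2e^{11H_n}W(G_{g+1})/|G_{g+1}|$.

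For large $g$, (2) implies that $W_n(G_g)\le1/4$ at some outcome in our event. There the unnormalized mass of $G_{g+1}$ must be at least $2W(G_g)$. Hence
$$z_{g+1}\le z_g+11H_n-\ln|G_{g+1}|.\tag{12}$$

*The contradiction.* If $\omega_gz_g\le n_g$, then $n=n_g$ and $\ln|G_{g+1}|\ge12A\ln\ln n_g$, so (12) gives $z_{g+1}\le z_g-1$. Otherwise (11) gives $11H_n\le z_g$, so $z_{g+1}\le2z_g$. Thus $z_g=O(2^g)$. Since $n_g\ge3^g$, the first case holds for all large $g$. Then $z_g\to-\infty$, which is impossible. □

**Proof of Theorem 5.** *The model.* A state consists of a reward bit, which is the reward, and a signal bit. Take $\gamma=1/2$. Given the action, the two bits of the next state are independent of each other and of the current state. The action sets are $\alpha_1=\{a_0,\dots,a_d\}$, $\alpha_2=\{b\}$ and $q-2$ further singletons. Only probes can emit signals.

There is one silent *blue* type. There are $M'=\min\{M-1,|\mathcal X(n)|\}$ *red* types with distinct labels in $\mathcal X(n)$. For large $n$, (10) gives
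$$M'\ge20,\qquad \ln M'\ge\tfrac15\min\{\ln M,\ d\ln\ln n\}.$$
Put $\zeta=\sqrt\eta/2$. The reward bit has mean $1/2$ under all actions of $\alpha_1$, and mean $0$ under the further singletons. Under $b$ it has mean $\frac12+\zeta$ for blue and $\frac12-\zeta$ for red.

Every user is optimal within the offered set. The optimal set is $\alpha_2$ for blue and $\alpha_1$ for red. The misleading types are those of the other colour. Action $b$ makes them $(\beta,\eta)$-separated, since $2-2\sqrt{1-4\zeta^2}\ge\eta$. If $O_t$ denotes the posterior odds of blue, then $\alpha_{BO}(t)=\alpha_2$ when $O_t>1$, and $\alpha_{BO}(t)=\alpha_1$ when $O_t<1$.

*Exploration carries little evidence.* Let $S_t$ be the log-likelihood ratio of blue to red from the exploratory plays of $b$. Its increments are independent. Each such play contributes $\pm\lambda$, where $\lambda=\ln\frac{1+2\zeta}{1-2\zeta}\le\min\{\ln3,16\zeta/3\}$. The mean contribution has absolute value $2\zeta\lambda\le3\eta$, and $\lambda^2\le8\eta$. By Doob's inequality,
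$$\mathbb E\max_{t\le n}|S_t|\le3\beta\eta H_n+2\sqrt{8\beta\eta H_n}\le\frac{\ln M'}{200}$$
if $c$ is small enough. So, under either colour, with probability at least $19/20$,
$$\max_{t\le n}|S_t|\le\tfrac1{10}\ln M'.\tag{13}$$

*Case 1: $O_0<(M')^{-1/5}$.* Let the true type be blue, with a user who always picks $a_0$ from $\alpha_1$. On (13), induction gives $O_t=O_0e^{S_t}<1$ for all $t\le n$. So $\alpha_{BO}$ is suboptimal throughout.

*Case 2: $O_0\ge(M')^{-1/5}$.* Let the true type be a red type $x$ of least prior mass, with user $U(x,n)$. Put $t_0=\lceil\sqrt n\rceil$. By (10), the probability of a probe in the first $t_0$ steps is at most $1/10$. For $n\ge n_0$ we have $H_n\le n/80$, so more than $n/4$ of the first $n$ steps are exploratory with probability at most $1/20$. Hence, with probability at least $7/10$, neither of these happens and both (13) and the event of Claim 5 hold.

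On this event, suppose that $\alpha_{BO}(t)=\alpha_1$ for all $t_0\le t\le n$. Let $\tilde O_t$ be the odds computed from the prior and the plays of $b$ alone, so that $\tilde O_t=O_t$ for $t\le t_0$. A non-exploratory play of $b$ can then occur only before $t_0$, and it leaves $\tilde O\ge1/3$. After the last such play, or from the start if there is none, $\ln\tilde O$ changes only through $S$. By (13),
$$\tilde O_n\ge\tfrac13(M')^{-2/5}.$$
The set $\alpha_1$ is offered at least $n-t_0-n/4\ge n/2$ times. By Claim 5 and the choice of $x$, the probes multiply the total red mass, relative to blue, by at most $2/M'$. Therefore $O_n\ge(M')^{3/5}/6>1$. This gives $\alpha_{BO}(n)=\alpha_2$, a contradiction. □

### A.1 Discussion of the Hypotheses

The hypothesis of Theorem 1 in [1] is that, under some action set, each block meets a pair with $T_j(\tau)\ne T_j(\tau^*)$ with probability at least some $\beta_0>0$. The set of these pairs is then $(\beta_0/|\mathsf{AS}|)$-visible. If $\eta_0$ is the least of their relative entropies, it follows that
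$$I(\tau)\ge\beta_0\eta_0/|\mathsf{AS}|>0 .$$

For finite $\mathsf{Sk}$ and any positive prior, $1/W_t(\{\tau^*\})$ is a nonnegative supermartingale, so it is almost surely bounded. Our Theorem 1 with $F=\{\tau\}$ therefore gives
$$\liminf_{t\to\infty}\frac1{H_t}\ln\frac{W_t(\{\tau^*\})}{W_t(\{\tau\})}\ge I(\tau)>0\quad\text{almost surely},$$
which implies the conclusion of that theorem.

Finally, suppose that $\mathsf{Sk}$ is closed and that every $\tau\ne\tau^*$ satisfies the hypothesis of [1]. Each such $\tau$ has a neighbourhood in $\mathsf{Sk}$ contained in some $F_{\beta,\eta}$. The misleading types form a compact set that excludes $\tau^*$, so they lie in a single $F_{\beta,\eta}$. Thus, on compact type spaces, Theorems 2 and 3 need no identifiability assumption beyond that of [1].
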